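# Conditional validity in most categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional inductive conformal predictor calibrates each of $K$ categories separately, and so needs many examples in each. This paper finds how many examples an arbitrary set predictor needs. The predictor must guarantee, for every distribution, training conditional coverage in all categories outside a set of probability $\eta$. When the conformity measure is correctly specified, it must also over-cover by at most $\gamma$ in nearly all categories. The required number of examples is of order $\gamma^{-2}K\ln(1+1/(\eta\sqrt K))$, and we determine the asymptotic constant on both sides of the transition at $\eta\asymp K^{-1/2}$ and at the transition itself. For fixed $\eta$ and large $K$, almost all categories may be absent from the data.

## 1 Introduction

This paper takes up a recommendation made at the end of Vovk (2012). That paper shows that inductive conformal predictors (ICPs) are training conditionally valid, and that conditional ICPs are valid within each category of a given taxonomy. It also shows, following Lei and Wasserman (2014), that no useful predictor is valid conditionally on an object of probability zero. The recommended compromise is to use categories that typically contain at least 100 or so examples. We ask how small the categories can really be.

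We combine the two kinds of conditioning. With probability at least $1-\delta$ over the $N$ calibration examples, the probability of error should be at most $E$ in every category, apart from exceptional categories of total probability less than $\eta$. To achieve this with a conditional ICP, apply Vovk's Proposition 2b in each category with $\eta\delta$ in place of $\delta$, and then apply Markov's inequality. For small $\eta$, keeping the over-coverage down to $\gamma$ in this way takes about
$$2E(1-E)\,\gamma^{-2}\ln(1/\eta) \tag{1}$$
examples per category.

Later training conditional guarantees (Jung et al., 2023; Duchi, 2025) allow overlapping categories, but for a partition they too require $N\gg K$. Simultaneous guarantees are still commonly obtained from the union bound (e.g., Salem et al., 2026). Ding et al. (2023) pool similar labels, but their guarantee for an individual label depends on the pooled labels really being similar. On the negative side, Barber et al. (2021) treat conditioning on all sets of a given probability. Areces et al. (2024) prove worst-case lower bounds for two-sided weighted coverage by sets of a restricted form.

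The closest earlier result is that of Lee and Barber (2021). They show that distribution-free confidence intervals for a regression function on $K$ points have optimal length of order $K^{1/4}N^{-1/2}$ at a fixed confidence level. For fixed $\eta$ our rate is theirs, and the observation that distribution-free inference breaks down at $K\asymp N^2$ is due to them. What is new here is the dependence on $\eta$ over the whole range $[1/K,1/2]$, the exact constants, and a lower bound that covers all set predictors.

Section 2 states the results, Propositions 1a and 1b, and Section 3 collects some moment formulas. Section 4 constructs an optimal predictor, which is an unconditional ICP followed by an audit of its errors. Section 5 proves that no predictor does better. Section 6 concludes, and Appendix A explains why the answer differs from the classical detection boundary for sparse mixtures.

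Several tools come from hypothesis testing. These are coincidence statistics (see, e.g., Paninski, 2008), lower bounds based on product priors (Ingster and Suslina, 2003), and the idea of relaxing a union bound by first estimating how many of its terms matter (Schweder and Spjøtvoll, 1982).

## 2 Validity in most categories

The example space $\mathbf Z$ is partitioned into measurable *categories* $\mathbf Z_1,\dots,\mathbf Z_K$. They may correspond to labels, to regions of the object space, or to individual objects. The proper training set is fixed, so the conformity measure is a measurable function $A:\mathbf Z\to\mathbb R$.

A *set predictor* maps $N$ i.i.d. examples, and possibly independent coin tosses, to a set $\Gamma\subseteq\mathbf Z$ in a jointly measurable way. It need not use $A$.

For a distribution $P$ on $\mathbf Z$, write $P_j:=P(\cdot\mid\mathbf Z_j)$. The set $\Gamma$ *fails* in category $j$ if $P(\mathbf Z_j)>0$ and $P_j(\mathbf Z\setminus\Gamma)>E$. A set predictor is *$(E,\eta,\delta)$-valid* if, for every $P$, with probability at least $1-\delta$ the categories in which $\Gamma$ fails have total $P$-probability less than $\eta$.

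Validity is required for all distributions, but efficiency is judged when the conformity measure is correctly specified. Call $P^\circ$ *homogeneous* if the categories are equiprobable and $A$ has the same continuous distribution function $F$ in all of them. The oracle set
$$O:=\{z\mid F(A(z))\ge E\}$$
then has error probability exactly $E$ in every category. The *excess* of $\Gamma$ in category $j$ is $P^\circ_j(\Gamma\setminus O)$. We call $\Gamma$ *$\theta$-narrow* if its excess is at most $\gamma$ in at least $(1-\theta)K$ categories.

Throughout, $E,\delta\in(0,1)$ are fixed and $K\to\infty$. Everything else, including $\mathbf Z$, $A$ and $P^\circ$, may depend on $K$, subject to
$$N\to\infty,\qquad 0<\gamma\to0,\qquad 1/K\le\eta\le1/2 .$$
Fix a sequence of homogeneous distributions $P^\circ$. A number $p$ is *attainable* if there is a sequence of $(E,\eta,\delta)$-valid predictors such that, under $P^\circ$,
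$$\liminf_{K\to\infty}\mathbb P(\Gamma\text{ is }\theta\text{-narrow})\ge p\quad\text{for every }\theta>0 .$$
Let $p^*$ be the supremum of the attainable numbers. Always $p^*\ge\delta$, because one can output $\emptyset$ with probability $\delta$ and $\mathbf Z$ otherwise. So $p^*=\delta$ means that the data are of no help.

Let $\Phi$ be the standard normal distribution function, and set
$$t:=\frac NK\,\frac{\gamma^2}{E(1-E)},\qquad \varphi(u):=e^u-1-u .$$

**Proposition 1a.** *Suppose that $\eta\sqrt K$ has a limit in $(0,\infty]$ and that*
$$\frac{\eta}{1-\eta}\sqrt{K\varphi(t)}\to\rho\in[0,\infty].$$
*Then $p^*=\Phi(\rho+\Phi^{-1}(\delta))$.*

**Proposition 1b.** *Suppose that $\eta\sqrt K\to0$. Set $\ell:=\ln\frac1{\eta\sqrt K}$ and suppose that $t/\ell\to c\in[0,\infty]$. Then $p^*=\delta$ if $c<1$, and $p^*=1$ if $c>1$.*

The predictors that prove the positive halves do not know $P^\circ$. The negative halves hold even for predictors designed with full knowledge of $P^\circ$.

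To read off sample sizes, fix a target $p\in(\delta,1)$ and put $\rho:=\Phi^{-1}(p)-\Phi^{-1}(\delta)$. The necessary and sufficient number of examples is
$$
N\sim\frac{E(1-E)}{\gamma^2}\times
\begin{cases}
\rho\sqrt{2K}\,(1-\eta)/\eta&\text{if }\eta\sqrt K\to\infty,\\[2pt]
K\varphi^{-1}(\rho^2/a^2)&\text{if }\eta\sqrt K\to a\in(0,\infty),\\[2pt]
K\ln\dfrac1{\eta\sqrt K}&\text{if }\eta\sqrt K\to0,
\end{cases}
\tag{2}
$$
where $\varphi^{-1}$ is the inverse of $\varphi$ on $[0,\infty)$. For $\eta=K^{-\beta}$, the numbers of examples per category compare as follows, in units of $E(1-E)/\gamma^2$.

| | Conditional ICP, by (1) | Optimal, by (2) |
|---|---|---|
| $0<\beta<1/2$ | $2\beta\ln K$ | $\sqrt2\,\rho\,K^{\beta-1/2}$ |
| $\beta=1/2$ | $\ln K$ | $\varphi^{-1}(\rho^2)$ |
| $1/2<\beta\le1$ | $2\beta\ln K$ | $(\beta-1/2)\ln K$ |

For fixed $\eta$, a vanishing excess is achievable when $K=o(N^2)$ and is not achievable when $N=O(\sqrt K)$.

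## 3 Poisson calibration sets

Both halves of the proof use a Poisson number of examples, with mean $\nu K$. Fix a set $B\subseteq\mathbf Z$, thought of as the set of errors, and a nominal error rate $\epsilon$. Put
$$v:=\epsilon(1-\epsilon),\qquad \xi:=\mathbf 1_B-\epsilon,\qquad s:=\eta K .$$
We will always have $\nu\sim N/K$ and $\epsilon\to E$, and we will sometimes multiply $\gamma$ by $1+o(1)$. From now on $t$ stands for $\nu\gamma^2/v$. This changes $t$ by a factor $1+o(1)$, which affects neither $c$ nor a finite $\rho$.

Let $w_j:=KP(\mathbf Z_j)$ be the *weight* of category $j$, and let $p_j:=P_j(B)$, with $p_j:=\epsilon$ if $w_j=0$. Let $M_j^1$ and $M_j^0$ be the numbers of examples in $\mathbf Z_j\cap B$ and $\mathbf Z_j\setminus B$, and let $M_j$ be their sum. The $2K$ counts $M^1_j,M^0_j$ are independent and Poisson, with means $\nu w_jp_j$ and $\nu w_j(1-p_j)$. Set
$$\mu_j:=w_j(p_j-\epsilon),\qquad v_j:=w_j\!\int\xi^2\,dP_j=w_jv+(1-2\epsilon)\mu_j,\qquad u_j:=\frac{t\mu_j}\gamma,\qquad t_j:=\frac{tv_j}v .$$
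Note that $v_j\le w_j$.

With sums and products taken over the examples in category $j$, define
$$S_j:=\sum\xi,\qquad W_j:=S_j^2-\sum\xi^2,\qquad L_j:=\prod\Bigl(1+\frac{\gamma\xi}v\Bigr),\qquad G_j:=L_j-1-\frac{\gamma S_j}v .$$
Here $L_j$ is the likelihood ratio of $p_j=\epsilon+\gamma$ to $p_j=\epsilon$.

The Poisson identity $\mathbb E\prod(1+f)=\exp(\nu w_j\int f\,dP_j)$ and its derivatives give the moments. We have $\mathbb ES_j=\nu\mu_j$ and $\operatorname{Var}S_j=\nu v_j$. For each fixed real $a$,
$$\ln\mathbb EL_j^a=au_j+\Bigl(\frac{a(a-1)}2+O(\gamma)\Bigr)t_j, \tag{3}$$
with no error term when $a=1$ or $a=2$. Further,
$$\mathbb E\ln L_j=u_j-\bigl(\tfrac12+O(\gamma)\bigr)t_j,\qquad \operatorname{Var}\ln L_j=(1+O(\gamma))t_j, \tag{4}$$
$$\mathbb EG_j=\varphi(u_j)\ge0,\qquad \operatorname{Var}G_j=e^{2u_j}(e^{t_j}-1)-2t_je^{u_j}+t_j . \tag{5}$$

Finally, with $W_j':=(S_j-\nu\mu_j)^2-\sum\xi^2$,
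$$W_j=\nu^2\mu_j^2+2\nu\mu_j(S_j-\nu\mu_j)+W_j' . \tag{6}$$
Writing $\lambda:=\nu w_j$, we have
$$\mathbb EW_j'=0,\qquad \operatorname{Var}W_j'=2\nu^2v_j^2,\qquad \mathbb E(W_j')^4=O(\lambda^2+\lambda^4). \tag{7}$$
For $\lambda\ge1$ the last bound holds because all cumulants of $S_j$ and of $\sum\xi^2$ are at most $\lambda$ in absolute value. For $\lambda<1$ it follows from $|W_j'|\le M_j(M_j-1)+2\lambda M_j+\lambda^2$.

## 4 Audited inductive conformal predictors

This section proves the positive halves of Propositions 1a and 1b. There is nothing to prove when the claimed value is $\delta$. Decreasing $\gamma$ only makes narrowness harder, so we may also assume that $\rho$ and $c$ are finite. Three cases remain.

- *Dense:* $\eta\sqrt K\to\infty$ and $0<\rho<\infty$. Then $t\asymp1/(\eta\sqrt K)\to0$.
- *Critical:* $\eta\sqrt K$ has a finite positive limit and $0<\rho<\infty$. Then $t$ has a finite positive limit.
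- *Sparse:* $\eta\sqrt K\to0$ and $1<c<\infty$. Then $t\to\infty$ and $t=O(\ln K)$.

In all three cases $t\sqrt K$ is bounded away from zero. Hence
$$N/\sqrt K\to\infty,\qquad r:=K^{1/5}N^{-1/2}=o(\gamma).$$
It is enough to achieve excess $\gamma+r$, because the construction can then be run with $\gamma-r$ in place of $\gamma$.

Fix $R>0$ with $4/R^2<\delta$. In the dense and critical cases, fix $b<\rho+\Phi^{-1}(\delta)$. In the sparse case, put $\kappa:=(1-1/c)/4$ and $b:=e^{\kappa t}$. The *audited ICP* works as follows.

1. Put $\epsilon:=E-\gamma$ and $N_0:=\lceil NK^{-1/4}\rceil$. Let $\tau$ be the $\lceil\epsilon N_0\rceil$th smallest conformity score among the first $N_0$ examples, and let $B:=\{A<\tau\}$.

2. Put $\nu:=(N-2N_0)/K$. Draw an independent Poisson number with mean $\nu K$ and take that many of the remaining examples. If there are not enough, output $\mathbf Z$.

3. Compute
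$$\hat D:=\frac1\nu\sum_j\Bigl((M_j^1-\nu\epsilon)^2+(M_j^0-\nu(1-\epsilon))^2-M_j\Bigr)$$
and
$$V:=\frac{\sum_jW_j}{\nu v\sqrt{2K}}\ \text{ in the dense case},\qquad V:=\frac{\sum_jG_j}{\sqrt{K\varphi(t)}}\ \text{ otherwise}.$$
If $\hat D>R\sqrt K$ or $V>b$, output $\mathbf Z$.

4. Otherwise, output $\mathbf Z$ with $B\cap\mathbf Z_j$ removed for each *trusted* category $j$. In the dense and critical cases every category is trusted. In the sparse case, $j$ is trusted if
$$L_j\le e^{-(1/2-\kappa/4)t}\quad\text{and}\quad|M_j/\nu-1|\le\sqrt\gamma . \tag{8}$$

The statistic $\hat D$ is an unbiased estimate of $D:=\sum_jd_j$, where
$$d_j:=\nu(w_jp_j-\epsilon)^2+\nu\bigl(w_j(1-p_j)-(1-\epsilon)\bigr)^2 .$$
By the Cauchy–Schwarz inequality,
$$\nu\mu_j^2\le d_j,\qquad \nu(w_j-1)^2\le2d_j,\qquad u_j^2\le td_j/v . \tag{9}$$

In the critical and sparse cases $\nu\to\infty$, and we let $J:=\{j\mid d_j\le h\}$. Here $h:=\min(\ln K,\sqrt\nu)$ in the critical case and $h:=1$ in the sparse case. By (9), $w_j\to1$ and $t_j/t\to1$ uniformly over $J$.

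**Proposition 2.** *The audited ICP is $(E,\eta,\delta)$-valid for all sufficiently large $K$. Under homogeneous distributions, for each $\theta>0$, its excess is at most $\gamma+r$ in at least $(1-\theta)K$ categories with probability at least $\Phi(b)-4/R^2-o(1)$.*

The positive halves follow by taking $R$ large and, for Proposition 1a, $b$ close to its upper limit. For the finitely many remaining $K$, output $\mathbf Z$.

*Proof.* Step 2 runs out of examples with probability at most $N/N_0^2\le\sqrt K/N\to0$, and the output then fails nowhere. So we may assume an unlimited supply of examples.

Since $r^2N_0\to\infty$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that $P(B)\le\epsilon+r$ with probability tending to one, uniformly in $P$. For homogeneous distributions it likewise gives $|P^\circ(B)-\epsilon|\le r$. We condition on such a $B$. The facts needed about $\hat D$ and $V$ are Lemmas 1 and 2 below.

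*Efficiency.* Under $P^\circ$ every $d_j$ is at most $2K^{-3/5}$, so $D=o(\sqrt K)$. By Lemma 1 and Chebyshev's inequality,
$$\mathbb P(\hat D>R\sqrt K)\le4/R^2+o(1).$$
In the critical and sparse cases $J$ contains every category, and $u_j\to0$. By (9) and $\varphi(t)\ge t^2/2$, the term preceding $T$ in Lemma 2 is $O(D/\sqrt K)=o(1)$ in all three cases. Hence $\mathbb P(V\le b)=\Phi(b)+o(1)$.

In the sparse case, (4) and $\nu\gamma\to\infty$ show that each category satisfies (8) with probability tending to one. So the fraction of untrusted categories tends to zero in probability. In a trusted category the excess is $(E-P^\circ(B))^+\le\gamma+r$.

*Validity.* Call $j$ *bad* if $p_j>E$. A violation of validity requires that both checks in step 3 pass and that the trusted bad categories have total weight at least $s$. We show that, along any sequence of pairs $(P,B)$, this has probability at most $\delta'+o(1)$, where $\delta'<\delta$ does not depend on the sequence. This gives the required uniformity in $P$.

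If $D>2R\sqrt K$, then by Lemma 1 the first check passes with probability at most $4\operatorname{Var}\hat D/D^2\le4/R^2+o(1)$. So assume that $D\le2R\sqrt K$ and that the bad categories have total weight at least $s$.

*Dense case.* By (9),
$$\sum_j(w_j-1)^2=O(\sqrt K/\nu)=O(s\gamma^2).$$
The categories with $|w_j-1|>\sqrt\gamma$ therefore have total weight $O(s\gamma)$. It follows that at least $(1-o(1))s$ categories have $\mu_j\ge(1-o(1))\gamma$. Also $\sum_j\mu_j=K(P(B)-\epsilon)\le Kr$. With $a:=\eta\gamma/(1-\eta)$,
$$
\begin{aligned}
\sum_j\mu_j^2&=\sum_j(\mu_j+a)^2-2a\sum_j\mu_j-Ka^2\\
&\ge(1-o(1))s(\gamma+a)^2-2aKr-Ka^2=(1-o(1))\frac{s\gamma^2}{1-\eta}.
\end{aligned}
$$
The first term in (10) is thus at least $(1-o(1))\frac\eta{1-\eta}t\sqrt{K/2}$, which tends to $\rho$. Hence $\mathbb P(V\le b)\le\Phi(b-\rho)+o(1)$, and $\Phi(b-\rho)<\delta$.

*Critical case.* By Lemma 2, the categories outside $J$ have total weight $o(s)$. So $J$ contains at least $(1-o(1))s$ bad categories, and each of them has $u_j\ge tw_j=(1-o(1))t$. All terms in the numerator of (11) are nonnegative, so
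$$V\ge(1-o(1))\eta\sqrt{K\varphi(t)}+T .$$
Again $\mathbb P(V\le b)\le\Phi(b-\rho)+o(1)$.

*Sparse case.* Here $s=\sqrt Ke^{-\ell}$. Call $j$ *balanced* if $|w_j-1|\le2\sqrt\gamma$.

We first dispose of the unbalanced categories. By (9) there are $O(\sqrt K)$ of them. Such a category is trusted only if $|M_j-\nu w_j|\ge\nu|w_j-1|/2$. A Poisson variable with mean $\lambda$ deviates from it by $x$ or more with probability at most $2e^{-x^2/(2\lambda+2x)}$. So, for large $K$,
$$w_j\,\mathbb P(j\text{ is trusted})\le2w_j\exp\Bigl(-\frac{\nu(w_j-1)^2}{8w_j+4|w_j-1|}\Bigr)\le4e^{-\nu\gamma/5},$$
as one sees by treating $w_j\le2$ and $w_j>2$ separately. Since $\nu\gamma=tv/\gamma\gg\ell$, the trusted unbalanced categories have expected total weight $o(s)$.

For a bad category,
$$\mathbb EL_j^{-1}=\exp\Bigl(\nu w_j\Bigl[p_j\frac\epsilon E+(1-p_j)\frac{1-\epsilon}{1-E}-1\Bigr]\Bigr)\le1 .$$
It is therefore trusted with probability at most $e^{-(1/2-\kappa/4)t}$. Put $m:=se^{(1-\kappa)t/2}$. If there are fewer than $m$ balanced bad categories, the trusted ones among them have expected total weight at most $2se^{-\kappa t/4}$. By Markov's inequality, a violation then has probability $o(1)$.

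Now suppose there are at least $m$ balanced bad categories. We show that $V>b$ with probability tending to one. If $p_j=E$ and $w_j\to1$, then (3) gives $t^{-1}\ln\mathbb EL_j^a\to a(a+1)/2$ for every real $a$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $t^{-1}\ln L_j$ obeys a large deviation principle with speed $t$ and rate function $(x-\frac12)^2/2$. In particular,
$$\mathbb P\bigl(L_j>e^{(3/2-\kappa)t}\bigr)\ge e^{-(1-\kappa)^2t/2-o(t)} .$$
For fixed $w_j$, the variable $L_j$ is stochastically increasing in $p_j$. So this bound holds uniformly over the balanced bad categories.

These events are independent, and the expected number that occur is at least $se^{\kappa(1-\kappa)t/2-o(t)}$. Since $s\ge1$, at least $s$ of them occur with probability tending to one. Balanced bad categories lie outside $J$, because for them $d_j\ge\nu\mu_j^2\ge(1-o(1))tv$. Using $\ell=(1-4\kappa+o(1))t$, we obtain
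$$\sum_{j\notin J}L_j\ge se^{(3/2-\kappa)t}=\sqrt K\,e^{(1/2+3\kappa-o(1))t}.$$
By (11), $V\ge e^{(3\kappa-o(1))t}>b$ with probability tending to one. ∎

It remains to prove the two lemmas.

**Lemma 1.** *Uniformly in $P$ and $B$, $\operatorname{Var}\hat D\le4K+o(K+D^2)$.*

*Proof.* If $M$ is Poisson with mean $\lambda$, then $(M-\lambda_0)^2-M$ has mean $(\lambda-\lambda_0)^2$ and variance $2\lambda^2+4\lambda(\lambda-\lambda_0)^2$. Over our $2K$ counts,
$$\sum(\lambda-\lambda_0)^2=\nu D,\qquad \sum\lambda^2\le2K\nu^2+2\nu D,\qquad \max\lambda\le\nu+\sqrt{\nu D}.$$
Hence $\operatorname{Var}\hat D\le4K+4D/\nu+4D+4D^{3/2}\nu^{-1/2}$. The last three terms are $o(K+D^2)$ because $\nu\sqrt K\to\infty$. ∎

**Lemma 2.** *Suppose $D=O(\sqrt K)$. In the dense case write*
$$V=\frac{\nu\sum_j\mu_j^2}{v\sqrt{2K}}+T, \tag{10}$$
*and in the other two cases write*
$$V=\frac{\sum_{j\in J}\varphi(u_j)+\sum_{j\notin J}L_j}{\sqrt{K\varphi(t)}}+T. \tag{11}$$
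*In the dense and critical cases $T$ is asymptotically standard normal. In the sparse case $\mathbb E|T|\le e^{o(t)}$. In the critical case, moreover, $\sum_{j\notin J}w_j=o(\sqrt K)$.*

*Proof.* Consider first the dense case. By (9), $\sum_j(w_j-1)^2+\sum_j\mu_j^2=O(\sqrt K/\nu)=o(K)$. Hence
$$\sum_jw_j^2\sim K,\qquad \sum_jv_j^2\sim Kv^2,\qquad \max_jw_j=o(\sqrt K).$$
The sum of the middle terms in (6) has variance at most $4\nu^2D\max_jw_j=o(\nu^2K)$. By (7), the variances of the $W_j'$ add up to $(2+o(1))K\nu^2v^2$. Their fourth moments add up to $O(\nu^2K)+o(\nu^4K^2)=o(\nu^4K^2)$. Lyapunov's theorem gives the claim.

In the other two cases,
$$T\sqrt{K\varphi(t)}=\sum_{j\in J}\bigl(G_j-\varphi(u_j)\bigr)-\sum_{j\notin J}\Bigl(1+\frac{\gamma S_j}v\Bigr).$$
There are at most $D/h$ indices outside $J$, and $\sum_{j\notin J}\sqrt{d_j}\le D/\sqrt h$. By (9),
$$\sum_{j\notin J}w_j=O(\sqrt{K/h}),\qquad \sum_{j\notin J}|u_j|=O(\sqrt{tK/h}).$$
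The first bound gives the last claim of the lemma. The variable $\gamma S_j/v$ has mean $u_j$ and variance $t_j\le tw_j/v$. So the sum over $j\notin J$ has expected absolute value $O(\sqrt{tK/h})$, which is $o(\sqrt{K\varphi(t)})$ in both cases.

We turn to the sum over $J$. In the sparse case $u_j=O(\sqrt t)$ on $J$, so (5) gives $\operatorname{Var}G_j\le e^{t+o(t)}$, and the bound on $\mathbb E|T|$ follows.

In the critical case $u_j=O(\sqrt{\ln K})$ on $J$. By (3), $\mathbb EL_j^4\le K^{o(1)}$, and the fourth central moment of $\gamma S_j/v$ is $O(1)$. So the fourth central moments of the $G_j$ are at most $K^{o(1)}$. All but $O(K^{3/4})$ categories have $d_j\le K^{-1/4}$, and for these (5) gives $\operatorname{Var}G_j\sim\varphi(t)$ uniformly. The total variance is therefore $(1+o(1))K\varphi(t)$, and Lyapunov's theorem applies. ∎

**Remark.** The predictor need not fall back on the whole space. The limiting probability of a violation is strictly below $\delta$. The slack can be spent on a conditional ICP that is valid in all categories by the union bound, and the two outputs can be intersected. Within a category they are nested, so the intersection fails only where one of them does.

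## 5 Arbitrary set predictors

**Proposition 3.** *Under the conditions of Proposition 1a, $p^*\le\Phi(\rho+\Phi^{-1}(\delta))$. Under the conditions of Proposition 1b with $c<1$, $p^*\le\delta$.*

*Proof.* Take any sequence of valid predictors. Draw a Poisson number of examples with mean $\nu K:=N+N^{2/3}$ and give the first $N$ to the predictor, outputting $\mathbf Z$ if there are too few. This preserves validity and changes the probability of narrowness by $o(1)$.

Call a category *tight* if the excess of $\Gamma$ in it is at most $\gamma$. We use Section 3 with $B:=\mathbf Z\setminus O$, with $\epsilon:=E$, and with $\gamma':=\gamma(1+\sqrt\gamma)$ in place of $\gamma$.

For small numbers $\Delta_1,\dots,\Delta_K$, let $P^\Delta$ have density $1+\Delta_j\xi/v$ with respect to $P^\circ$ on $\mathbf Z_j$. Its categories are equiprobable, and $P_j^\Delta(B)=E+\Delta_j$. If $\Delta_j=\gamma'$ and category $j$ is tight, then for large $K$
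$$P_j^\Delta(\mathbf Z\setminus\Gamma)\ge P_j^\Delta(B\setminus\Gamma)\ge\frac{E+\gamma'}E(E-\gamma)>E . \tag{12}$$

Let the $\Delta_j$ be i.i.d., equal to $\gamma'$ with probability $\pi$ and to one other value otherwise. Both $\pi$ and the other value are chosen below. Let $Q$ be the resulting law of the data and coin tosses, and let $\mathbb P^\circ$ be their law under $P^\circ$. Then $dQ/d\mathbb P^\circ=\prod_j\Lambda_j$, where $\Lambda_j$ is the average over $\Delta_j$ of the product of $1+\Delta_j\xi/v$ over category $j$. Under $\mathbb P^\circ$ the $\Lambda_j$ are i.i.d. with mean one. If $\Delta_j'$ is an independent copy of $\Delta_j$, then
$$\operatorname{Var}\Lambda_j=\mathbb Ee^{\nu\Delta_j\Delta_j'/v}-1=\sum_{k\ge1}\frac{(\nu/v)^k}{k!}\bigl(\mathbb E\Delta_j^k\bigr)^2 . \tag{13}$$

Given the data and coin tosses, the events $\Delta_j=\gamma'$ are independent, with probabilities $\pi L_j/\Lambda_j$. By (12), the number of failing categories is then at least a sum of independent Bernoulli variables with total mean
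$$\Sigma:=\sum_{j\text{ tight}}\pi L_j/\Lambda_j .$$
Suppose $H$ is an event on which $(\Sigma-s)/\sqrt\Sigma\to\infty$ uniformly. By Chebyshev's inequality, on $H$ at least $s$ categories fail with conditional probability tending to one. Validity under each $P^\Delta$ therefore implies
$$Q(H)\le\delta+o(1). \tag{14}$$

*The setting of Proposition 1b.* Let the other value of $\Delta_j$ be $0$, and let $\pi:=K^{-1/2}e^{-\ell/2}$. By (13), $K\operatorname{Var}\Lambda_j\le e^{t-\ell}\to0$. So the total variation distance between $Q$ and $\mathbb P^\circ$ tends to zero.

Fix $c'\in(c,1)$. By (4), under $\mathbb P^\circ$ each category satisfies $L_j\ge e^{-c'\ell/2}$ with probability tending to one. For such a category
$$\frac{\pi L_j}{\Lambda_j}=\frac{\pi L_j}{1-\pi+\pi L_j}\ge\pi e^{-c'\ell/2}.$$
Let $H$ be the event that $\Gamma$ is $\frac12$-narrow and at least $3K/4$ categories satisfy $L_j\ge e^{-c'\ell/2}$. On $H$,
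$$\Sigma\ge\tfrac14\sqrt K\,e^{-(1+c')\ell/2}=\tfrac14\,se^{(1-c')\ell/2}.$$
Thus (14) applies, and $\mathbb P^\circ(\Gamma\text{ is }\frac12\text{-narrow})\le\delta+o(1)$.

*The setting of Proposition 1a.* We may assume $\rho<\infty$. Then $t$ is bounded, and $t\to0$ or $\eta\to0$. Fix $\zeta\in(0,1/4)$ and put $\pi:=(1+\zeta)\eta$. Let the other value of $\Delta_j$ be $-\pi\gamma'/(1-\pi)$, so that $\mathbb E\Delta_j=0$. By (13),
$$\operatorname{Var}\Lambda_j=\pi^2\sum_{k\ge2}\frac{t^k}{k!}\Bigl(1-\Bigl(\frac{-\pi}{1-\pi}\Bigr)^{k-1}\Bigr)^2\sim\Bigl(\frac\pi{1-\pi}\Bigr)^2\varphi(t).$$
Passing to a subsequence, $K\operatorname{Var}\Lambda_j\to\rho_\zeta^2$, where $\rho\le\rho_\zeta\le\rho(1+\zeta)/(1-\zeta)$.

Let $H$ be the event that $\Gamma$ is $\theta$-narrow and
$$\sum_jL_j\mathbf 1\{\Lambda_j\le1+\theta\}\ge(1-\theta)K,\qquad \sum_jL_j^2\le2e^tK .$$
Under $\mathbb P^\circ$ we have $\mathbb EL_j=1$, $\mathbb EL_j^2=e^t$, $\mathbb EL_j^4=O(1)$, and $\Lambda_j\to1$ in probability. So the two inequalities hold with probability tending to one. On $H$, the Cauchy–Schwarz inequality applied to the non-tight categories gives
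$$\Sigma\ge\pi K\,\frac{1-\theta-\sqrt{2\theta e^t}}{1+\theta}\ge(1+\zeta/2)s,$$
provided $\theta>0$ is fixed small enough. Since $s\to\infty$, (14) applies.

If $\rho=0$, the total variation distance again tends to zero, and we are done. If $\rho>0$, we are in the dense or the critical case of Section 4. Put
$$V_j:=\frac{W_j}{\sqrt2\,\nu v}\ \text{ in the dense case},\qquad V_j:=\frac{G_j}{\sqrt{\varphi(t)}}\ \text{ in the critical case}.$$
By (3), (5) and (7), under $\mathbb P^\circ$ each $V_j$ has mean $0$, variance $1$, and fourth moment $o(K)$.

The covariance of $V_j$ with $\Lambda_j$ is the mean of $V_j$ under $Q$. In the dense case this equals $\frac\pi{1-\pi}t/\sqrt2$, by (6). In the critical case it is at least $\pi\sqrt{\varphi(t)}$, by (5). In both cases the correlation tends to one, so
$$\sqrt K(\Lambda_j-1)-\rho_\zeta V_j\to0\quad\text{in }L^2(\mathbb P^\circ).$$
The array $\Lambda_j-1$ therefore satisfies Lindeberg's condition. Consequently $\sum_j(\Lambda_j-1)$ is asymptotically $\mathcal N(0,\rho_\zeta^2)$, while $\sum_j(\Lambda_j-1)^2\to\rho_\zeta^2$ and $\max_j|\Lambda_j-1|\to0$ in probability. Expanding the logarithm, we find that $\ln(dQ/d\mathbb P^\circ)$ is asymptotically $\mathcal N(-\rho_\zeta^2/2,\rho_\zeta^2)$ under $\mathbb P^\circ$.

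For each $k>0$,
$$\mathbb P^\circ(H)\le kQ(H)+\mathbb E^\circ\bigl(1-k\,dQ/d\mathbb P^\circ\bigr)^+ .$$
Take $k:=\exp(-\rho_\zeta\Phi^{-1}(\delta)-\rho_\zeta^2/2)$. By (14) and the normal limit, the right-hand side is at most $\Phi(\rho_\zeta+\Phi^{-1}(\delta))+o(1)$. Letting $\zeta\to0$ completes the proof. ∎

**Remark.** In regression the excess can be replaced by length. Suppose the categories depend only on the object. Under $P^\circ$, let the label be $f(x)$ plus independent noise with a fixed even continuous density $g$ that is strictly decreasing on $[0,\infty)$. Take $A(x,y):=-|y-f(x)|$, and let $2a$ be the length of the oracle interval. Define narrowness by requiring the average Lebesgue measure of the prediction sets in a category to be at most $2a+\gamma/g(a)$. Then Propositions 1a and 1b remain true.

For the positive halves, the interval with error probability $E-\gamma$ has length $2a+(1+o(1))\gamma/g(a)$. For the negative halves, only (12) needs a replacement. Put $k:=g(a)(1-E-\gamma')/(1-E)\le g(a)$. The perturbed noise density is at least $k$ on $[-a,a]$. Outside this interval it exceeds $k$ by at most $O(\gamma)$, and only on a set of measure $o(1)$. A set of measure $x$ therefore has perturbed probability at most $1-E-\gamma'+k(x-2a)+o(\gamma)$. Averaging over the category gives failure, provided $\gamma'/\gamma$ decreases to one slowly enough.

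## 6 Conclusion

A distribution-free guarantee for most categories does not require many examples in each. If the permitted fraction of exceptions is much larger than $K^{-1/2}$, an unconditional ICP with a check on coincidences among its errors is asymptotically optimal. If it is much smaller than $K^{-1/2}$, it is optimal to combine a global audit with a check of each category. Formula (2) gives the cost in every case.

The results have limits. Validity is exact and holds for all distributions, but the value of $K$ from which the audited ICP is valid has not been made explicit. Efficiency is proved only for homogeneous distributions, and the boundary case $c=1$ of Proposition 1b is not settled. It would be useful to know the analogue of (2) for categories of very unequal probabilities, such as long-tailed labels.

## Appendix A. Comparison with the detection of sparse mixtures

Suppose that a fraction $\eta=K^{-\beta}$ of $K$ standard normal variables have their means shifted by $\sqrt t$. For $1/2<\beta\le3/4$ the shift becomes detectable at $t\sim(2\beta-1)\ln K$. For $3/4<\beta<1$ it becomes detectable at $t\sim2(1-\sqrt{1-\beta})^2\ln K$ (Ingster, 1997; Donoho and Jin, 2004). The transition at $\sqrt K$ nonzero means is also familiar from minimax testing (Baraud, 2002).

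The threshold in Proposition 1b is $t\sim(\beta-1/2)\ln K$. This is at most half the detection threshold, and its form does not change at $\beta=3/4$. So a predictor can be protected against $s$ bad categories that it cannot detect. Condition (8) screens out all but a fraction of about $e^{-t/2}$ of the bad categories. The audit therefore only has to notice about $se^{t/2}$ of them.

The screening is necessary: in the setting of Proposition 1b with $c<2$, a valid predictor is $0$-narrow with probability at most $\delta+o(1)$. To see this, use the prior of Section 5 with values $\gamma'$ and $0$, and with $\pi:=\eta e^{a\ell}$, where $0<a<1-c/2$. Then
$$K\operatorname{Var}\Lambda_j\le e^{t-2(1-a)\ell}\to0,$$
so $Q$ and $\mathbb P^\circ$ are asymptotically indistinguishable. With probability tending to one, at least $s$ categories are perturbed. By (12), a $0$-narrow set fails in all of them, which proves the claim.

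This also explains why the middle line of (2) does not tend to the last line as $\eta\sqrt K$ becomes small. For bounded $t$, giving up a vanishing fraction of the categories removes only a vanishing fraction of the perturbed ones. When $t\to\infty$, it can remove almost all of them.

## References

Areces, F., Cheng, C., Duchi, J., and Kuditipudi, R. (2024). Two fundamental limits for uncertainty quantification in predictive inference. *Conference on Learning Theory*.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference* 10.

Dembo, A., and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, second edition. Springer.

Ding, T., Angelopoulos, A. N., Bates, S., Jordan, M. I., and Tibshirani, R. J. (2023). Class-conditional conformal prediction with many classes. *Advances in Neural Information Processing Systems* 36.

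Donoho, D., and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32.

Duchi, J. (2025). A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6.

Ingster, Yu. I., and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jung, C., Noarov, G., Ramalingam, R., and Roth, A. (2023). Batch multivalid conformal prediction. *International Conference on Learning Representations*.

Lee, Y., and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *Advances in Neural Information Processing Systems* 34.

Lei, J., and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *Journal of the Royal Statistical Society B* 76. Preprint arXiv:1203.5422 (2012).

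Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54.

Salem, M., Böhm, L., Pontes, D., and Ferrugem, A. (2026). Hierarchical group-conditional conformal risk control for selective prediction in language models. arXiv:2607.24562.

Schweder, T., and Spjøtvoll, E. (1982). Plots of P-values to evaluate many tests simultaneously. *Biometrika* 69.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. arXiv:1209.2673.
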